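\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Propo}{Proposition}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\def\U{{\bf U}}
\def\LL{{\bf L}}
\def\La{{\bf \Lambda}}
\def\cC{{\mathcal C}}
\def\cS{{\mathcal C}_{\rm sym}}
\def\cR{{\mathcal R}}
\def\cL{{\mathcal L}}
\def\cB{{\mathcal B}}
\def\esp{{\mathbb E}}
\def\pb{{\mathbb P}}
\def\rl{{\mathbb R}}
\def\eps{\varepsilon}
\def\Ds{\Delta^\sigma}

\begin{document}

\title[Cumulative Tsallis entropies and log-concavity]{On the range of cumulative Tsallis entropies for log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Cumulative entropy; Laplace distribution; Log-concavity; Sample maximum; Tsallis entropy}
\subjclass[2020]{60E15; 62G30; 94A17}

\begin{abstract}
Dulac and Simon found the range of the cumulative Tsallis entropy of index $s>-1/2$ over symmetric distributions with unit variance. Its lower endpoint is zero. For symmetric log-concave distributions we obtain the optimal positive lower bound, for every $s>-1$. There are two phase transitions $s_1\in(0,1)$ and $s_2\in(4,5)$: the minimizer is the Laplace distribution between them and the uniform distribution outside. We also find the upper endpoint in this class for $s\in(-1,s_0]\cup[0,2]$, where $s_0\in(-1,0)$ solves an explicit equation. For log-concave distributions without symmetry, both endpoints are determined for every $s>-1$, the upper one being a one-parameter maximum when $s>1$. Finally, we answer in the negative a question of Dulac and Simon on the complete monotonicity of their squared optimal constant.
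\end{abstract}

\maketitle

\section{Introduction and notations}

Let $X$ be a real random variable with distribution function $F$ and standard deviation $\sigma_X\in(0,\infty)$. Its cumulative Tsallis entropy of index $s>-1$ is
$$\Delta_s(X)=\int_\rl g_s(F(x))\,dx,\qquad g_s(u)=\frac{u(1-u^s)}{s},$$
with $g_0(u)=-u\log u$; see \cite{CLA,DS}. The case $s=0$ is the cumulative entropy of \cite{DCL}, and $2\Delta_1(X)$ is Gini's mean difference. If $X_1,\ldots,X_N$ are independent copies of $X$, then
\begin{equation}\label{Max}
\esp[\max(X_1,\ldots,X_N)]=\esp[X]+(N-1)\Delta_{N-1}(X).
\end{equation}
We study the ratio $\Ds_s(X)=\Delta_s(X)/\sigma_X$, which is invariant under increasing affine maps. We write $\U$ for a uniform variable on $(-1,1)$, $\LL$ for a standard exponential variable, and $\La$ for a Laplace variable with density $e^{-|x|}/2$.

For $s>-1/2$, Dulac and Simon proved in Proposition 8 and Theorem 4 of \cite{DS} that the closed range of $\Ds_s$ is $[0,1/\sqrt{2s+1}]$ on $\cL_2$, and $[0,\kappa_s]$ on its symmetric elements, where
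\begin{equation}\label{Kappa}
\kappa_s^2=\frac{(s+1)^2}{2s^2(2s+1)}\left(1-\frac{\Gamma^2(s+1)}{\Gamma(2s+1)}\right),\qquad\kappa_0=\frac{\pi}{2\sqrt3}\cdot
\end{equation}
These two maxima are attained when $(F^{-1})'(u)$ is proportional to $u^{s-1}$ and to $u^{s-1}+(1-u)^{s-1}$ respectively. For positive integer $s$ they go back, through \eqref{Max}, to \cite{Gu,HD} and \cite{Mo}. Later papers have considered general distortion functions and the additional constraint of unimodality \cite{LZZ,ZBYS,ZY}. Neither symmetry nor unimodality gives a positive lower bound. Indeed, if $B$ is a Bernoulli variable independent of $\U$, then $\Ds_s(B\U)\to0$ as $\pb[B=1]\to0$, for every $s>-1/2$.

For differential entropies, lower bounds are known on the set $\cC$ of random variables with a log-concave density and on its subset $\cS$ of symmetric ones. At fixed variance, the Shannon entropy is minimized by the uniform distribution on $\cS$ \cite{MNT} and by the exponential distribution on $\cC$ \cite{MNR}. The work closest to ours is that of Bia\l obrzeski and Nayar \cite{BN}, who showed that the minimizer of the R\'enyi entropy on $\cS$ switches once from uniform to Laplace as the order grows. Sharp bounds on tail probabilities in $\cC$ are found in \cite{GZ,Pi}. For $\Ds_s$ itself, the only sharp lower bound on these classes that we know of is $\Ds_1\ge1/2$ on $\cC$, for which we refer to \cite{Moh}.

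Here we consider the closed ranges
$$\cR_s=\overline{\{\Ds_s(X),\ X\in\cC\}}\qquad\text{and}\qquad\cR_s^{\rm sym}=\overline{\{\Ds_s(X),\ X\in\cS\}}.$$
They are defined for every $s>-1$, since log-concave densities decay exponentially. Our main result is the formula
$$\min\cR_s^{\rm sym}=\min\left(\frac{\sqrt3}{s+2},\ \frac{\Delta_s(\La)}{\sqrt2}\right),\qquad s>-1,$$
in which the smaller term changes exactly twice; see Theorem \ref{Main}. For the cumulative entropy, log-concavity thus reduces the interval $[0,\,0.906..]$ of \cite{DS} to $[0.866..,\,0.906..]$. The same theorem gives the whole of $\cR_s^{\rm sym}$ for $s\in(-1,s_0]\cup[0,2]$, with $s_0\in(-1,0)$ defined in Paragraph \ref{UL}. For the other values of $s$ we do not identify its upper endpoint.

Section 2 compares entropies of different indices. Section 3 contains some explicit computations and defines the two critical indices $s_1$ and $s_2$. In Section 4, which is the core of the paper, we prove the lower bound at these two indices. The reduction to critical indices is borrowed from \cite{BN}, and the reduction to simple densities is the method of degrees of freedom of \cite{FG,MNT}. The new ingredients are a decomposition of the simple densities into explicit laws lying outside $\cC$, and a fourth order comparison which treats $s_1$ and $s_2$ together without computing them. In Section 5 we describe $\cR_s$ for all $s>-1$ (Theorem \ref{Gen}), prove the main result, and apply it to sample maxima. We end with two complements on \eqref{Kappa} which do not involve log-concavity.

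\section{Quantile densities}

Let $X$ have a density $f$ which is positive and continuous on an open interval and zero elsewhere. Set $w=(F^{-1})'=1/f(F^{-1})$. It is classical that $f$ is log-concave if and only if $1/w$ is concave on $(0,1)$; see \cite{Bob}. In this case $uw(u)$ is non-decreasing and $(1-u)w(u)$ is non-increasing. One has
\begin{equation}\label{Quant}
\Delta_s(X)=\int_0^1g_s\,w\qquad\text{and}\qquad\sigma_X^2=\langle w,w\rangle,
\end{equation}
where
$$\langle w_1,w_2\rangle=\int_0^1\!\!\int_0^1(u\wedge v-uv)\,w_1(u)w_2(v)\,du\,dv$$
is the covariance of the two quantile functions. The variables $\LL$ and $-\LL$ correspond to $w=1/(1-u)$ and $w=1/u$.

The harmonic mean of two positive concave functions is concave. The functions $w$ coming from $\cC$, or from $\cS$, therefore form a convex cone. Since $\Ds_s$ is continuous along its segments, the sets $\cR_s$ and $\cR_s^{\rm sym}$ are intervals.

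For symmetric $X$ we use instead $Q(t)=-F^{-1}(t/2)$ and $q=-Q'$ on $(0,1]$, so that $\pb[|X|>Q(t)]=t$. Then
\begin{equation}\label{Sym}
\Delta_s(X)=\int_0^1G_s\,q,\qquad\sigma_X^2=\int_0^1Q^2,\qquad Q(t)=\int_t^1q,
\end{equation}
with $G_s(t)=g_s(t/2)+g_s(1-t/2)$. We have $G_s(0)=G_s'(1)=0$ and
$$p_s(t):=-G_s''(t)=\frac{s+1}{4}\left(u^{s-1}+(1-u)^{s-1}\right),\qquad u=t/2.$$
If $X\in\cS$, then $q$ is non-increasing and $tq(t)$ is non-decreasing. The variables $\U$ and $\La$ correspond to the two extreme cases $q=1$ and $q=1/t$.

Call an ordered pair $(s,r)$ \emph{admissible} if $-1<s<r\le1$, or $1=s<r<2$, or $2\le r<s$.

\begin{Propo}\label{Comp}
{\em (a)} If $X\in\cC$ and $-1<s<r$, then
$$\frac{\Delta_s(\LL)}{\Delta_r(\LL)}\le\frac{\Delta_s(X)}{\Delta_r(X)}\le\frac{\Delta_s(-\LL)}{\Delta_r(-\LL)}\cdot$$

{\em (b)} If $(s,r)$ is admissible, then $G_s/G_r$ is strictly decreasing, and for every $X\in\cS$
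$$\frac{\Delta_s(\U)}{\Delta_r(\U)}\le\frac{\Delta_s(X)}{\Delta_r(X)}\le\frac{\Delta_s(\La)}{\Delta_r(\La)}\cdot$$
Equality holds on the left only for uniform laws, and on the right only for Laplace laws.
\end{Propo}

\begin{proof}
We use Chebyshev's integral inequality. If $A,B,H$ are positive and $A/B$ is strictly decreasing, then $\int AH/\int BH\ge\int A/\int B$ when $H$ is non-increasing, and the reverse holds when $H$ is non-decreasing. Equality requires $H$ to be constant.

Since $g_s(u)=u\int_u^1v^{s-1}dv$, the ratio $g_s/g_r$ is strictly decreasing for $s<r$. Taking $H=(1-u)w$ and $H=uw$ gives (a).

For (b), put $t=1-\tanh\tau$ with $\tau>0$. Then $p_s$ is proportional to $(\cosh\tau)^{1-s}\cosh((s-1)\tau)$, and
$$\partial_\tau\log p_s=(s-1)\big(\tanh((s-1)\tau)-\tanh\tau\big).$$
As a function of $s$, this is strictly decreasing on $(-1,1]$, zero at $1$, negative on $(1,2)$, and strictly increasing on $[2,\infty)$. Hence $p_s/p_r$ is strictly decreasing in $t$ for every admissible pair. This property passes to $G_s'/G_r'$ because $G_s'(t)=\int_t^1p_s$, and then to $G_s/G_r$ because $G_s(t)=\int_0^tG_s'$. We conclude with $H=q$ and $H=tq$.
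\end{proof}

\section{Some explicit computations}

\subsection{Exponential distributions}
Formula \eqref{Quant} gives, as in Section 5 of \cite{DS},
$$\Ds_s(\LL)=\frac{\psi(s+2)-\psi(2)}{s}\qquad\text{and}\qquad\Ds_s(-\LL)=\frac1{s+1},$$
where $\psi$ is the Digamma function and $\Ds_0(\LL)=\pi^2/6-1$. Both quantities equal $1/2$ at $s=1$.

\subsection{Uniform and Laplace distributions}\label{UL}
One has $\Delta_s(\U)=1/(s+2)$ and
$$\Ds_s(\U)=\frac{\sqrt3}{s+2},\qquad\Ds_s(\La)=\frac1{\sqrt2}\int_0^1G_s(t)\,\frac{dt}{t}\cdot$$
These two ratios coincide exactly when $\rho(s):=\Delta_s(\La)/\Delta_s(\U)$ equals $\sqrt6=2.449..$. The function $\rho$ is continuous. By Proposition \ref{Comp} (b) it is strictly decreasing on $(-1,1]$, at most $\rho(1)$ on $[1,2]$, and strictly increasing on $[2,\infty)$.

With $y=(t/2)(1-t/2)$, we have
$$G_1=2y,\qquad G_4=\frac{5y-5y^2}{4},\qquad G_5=\frac{6y-9y^2+2y^3}{5},$$
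and $\int_0^1y^j\,dt/t=3/8,\ 11/192,\ 7/640$ for $j=1,2,3$. Using also ${\rm Li}_2(1/2)=\pi^2/12-(\log2)^2/2$, we find
$$\rho(0)=\frac{\pi^2}6+2\log2-(\log2)^2=2.550..,\qquad\rho(1)=\frac94,$$
$$\rho(4)=\frac{305}{128}=2.382..,\qquad\rho(5)=\frac{1967}{800}=2.458..$$
Therefore $\rho(s)=\sqrt6$ has exactly two solutions
$$s_1\in(0,1)\qquad\text{and}\qquad s_2\in(4,5),$$
and $\Ds_s(\La)<\Ds_s(\U)$ if and only if $s_1<s<s_2$.

We also need a third index. By Proposition \ref{Comp} (b), $G_s(t)/G_s(1)$ is strictly decreasing in $s\in(-1,1]$ for each $t\in(0,1)$, and hence so is $\Delta_s(\La)/G_s(1)$. The latter tends to $\infty$ as $s\to-1$, because $G_s\to1$ pointwise, and it equals $\rho(0)/(2\log2)<2$ at $s=0$. We let $s_0$ be the unique solution in $(-1,0)$ of
$$\Delta_s(\La)=2G_s(1)=\frac{2(1-2^{-s})}{s}\cdot$$
Roughly, $s_0\approx-0.15$, $s_1\approx0.16$ and $s_2\approx4.9$. These approximations are not used below.

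\subsection{A two-parameter family}
For $0<c\le m\le1$, let $X_{c,m}$ be the symmetric random variable whose function $q$ is
$$q_{c,m}(t)=\begin{cases}m/c&\text{if }t\le c,\\ m/t&\text{if }c\le t\le m,\\ 1&\text{if }t\ge m.\end{cases}$$
It is uniform if $c=m$. Otherwise it is not log-concave, but \eqref{Sym} still applies. Until the end of Section 4 we use the notation
$$\eta=1-m,\qquad\eps=1-\frac cm,\qquad n=\frac{m^2\eps}{4}\,(6-2m+m\eps)$$
and
$$\phi=2\eps-\eps^2+2(1-\eps)\log(1-\eps)=2\sum_{j\ge3}\frac{\eps^j}{j(j-1)}\cdot$$
The coefficients of this series sum to $1$, so that $0\le\phi\le\eps^3$.

Since $G_1=t-t^2/2$, an integration by parts gives
\begin{equation}\label{Gini}
3\Delta_1(X_{c,m})=1+3m\int_c^m\left(\frac12-\frac t6\right)dt=1+n.
\end{equation}
The function $Q$ equals $1-t$ on $[m,1]$, $\eta+m\log(m/t)$ on $[c,m]$, and $\eta+m\log(m/c)+m(1-t/c)$ on $(0,c]$. Integrating its square, we get
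\begin{equation}\label{Var}
3\sigma^2_{X_{c,m}}=1+(3m^2+2m^3)\eps-3m^2c\log\frac mc=1+2n+m^3\left(\eps^2+\frac32\phi\right).
\end{equation}

\section{The critical indices}

In this section we prove that $\U$ and $\La$ both minimize $\Ds_s$ on $\cS$ when $s\in\{s_1,s_2\}$. We set
$$\delta=\sqrt6-\frac94=0.1994..\qquad\text{and}\qquad z=\delta m^2\left(\frac47\eta^2\eps+\eta\eps^2+\phi\right).$$
Let $\cB$ be the space of functions $\Psi\in C^1[0,1]\cap C^4(0,1]$ such that
$$\Psi(0)=\Psi'(0)=\Psi(1)=\Psi''(1)=0.$$
The first lemma is an instance of the classical variation diminishing property of Green functions \cite{Ka}.

\begin{Lemm}\label{Beam}
Let $\Psi_1,\Psi_2\in\cB$ have positive fourth derivatives on $(0,1)$. Then they are positive on $(0,1)$. If moreover $\Psi_2^{(4)}/\Psi_1^{(4)}$ is non-decreasing, then so is $\Psi_2/\Psi_1$.
\end{Lemm}

\begin{proof}
We apply the mean value theorem repeatedly, together with the boundary conditions, and list signs at increasing points of $(0,1)$. Suppose that $\Psi\in\cB$ is non-positive at some interior point. Then, in the weak sense, $\Psi'$ takes the signs $(-,+)$, so does $\Psi''$, and $\Psi'''$ takes the signs $(+,-)$. Hence $\Psi^{(4)}\le0$ somewhere, which proves the first claim.

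If $\Psi_2/\Psi_1$ were not non-decreasing, some function $\Psi=\Psi_2-\gamma\Psi_1$ would take the strict signs $(+,-)$. Then $\Psi'$ and $\Psi''$ would take the signs $(+,-,+)$, $\Psi'''$ the signs $(-,+,-)$, and $\Psi^{(4)}$ the signs $(+,-)$. This contradicts the assumption.
\end{proof}

\begin{Lemm}\label{Low}
For $s\in\{s_1,s_2\}$ one has $(s+2)\Delta_s(X_{c,m})\ge1+n+z$.
\end{Lemm}

\begin{proof}
Set $k=(s+2)G_s-3G_1$, $\Psi(t)=\int_0^tk$ and $M(t)=\Psi(t)/t^2$. Since $\int_0^1G_s=1/(s+2)$, we have $\Psi\in\cB$. Integration by parts and \eqref{Gini} yield
\begin{equation}\label{IBP}
(s+2)\Delta_s(X_{c,m})=1+n+m\int_c^mM,\qquad\int_0^1M=\int_0^1k\,\frac{dt}t=\rho(s)-\frac94=\delta.
\end{equation}

Because $s\in(0,1)\cup(4,5)$, the function $\Psi^{(4)}=-(s+2)p_s'$ is a positive multiple of
$$\omega(t)=|u^{s-2}-(1-u)^{s-2}|,\qquad u=t/2,$$
which is decreasing on $(0,1)$. We claim that $\omega(t)/(t^{-2}-1)$ is increasing. With $t=1-\tanh\tau$,
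$$\partial_\tau\log\omega=(2-s)\tanh\tau+|s-2|\coth(|s-2|\tau)\le\coth\tau+3\tanh\tau.$$
Here we used that $\beta\coth(\beta\tau)$ increases with $\beta>0$, together with $2\coth2\tau=\coth\tau+\tanh\tau$ for $s\in(0,1)$ and $3\coth3\tau\le\coth\tau+\frac83\tanh\tau$ for $s\in(4,5)$. On the other hand $t^{-2}-1=(E-1)(E+3)/4$ with $E=e^{2\tau}$, so that
$$\partial_\tau\log(t^{-2}-1)=\coth\tau+3\,\frac{E+1}{E+3}>\coth\tau+3\,\frac{E-1}{E+1}=\coth\tau+3\tanh\tau.$$
The claim follows.

Put $\lambda(t)=t-1-\log t$. The functions
$$\Psi_+(t)=t^2(1-t)(3-2t)\qquad\text{and}\qquad\Psi_-(t)=t^2\big(24\lambda(t)+(1-t)(3+2t)\big)$$
belong to $\cB$, with fourth derivatives $48$ and $48(t^{-2}-1)$. By Lemma \ref{Beam}, $\Psi$ is positive, $\Psi/\Psi_+$ is non-increasing and $\Psi/\Psi_-$ is non-decreasing. The first monotonicity gives
\begin{equation}\label{One}
\frac1\delta\int_0^mM\;\ge\;\frac67\int_0^m(1-t)(3-2t)\,dt=m\left(1+\eta+\frac47\eta^2\right).
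\end{equation}
Since $\lambda(t)/(1-t)=\sum_{j\ge2}(1-t)^{j-1}/j$ decreases, the ratio $\Psi_-/(t^2\lambda)$ increases. The second monotonicity then shows that $M/\lambda$ is non-decreasing. Using $\int_0^t\lambda=t^2/2-t\log t$, we obtain
\begin{equation}\label{Two}
\frac{\int_c^mM}{\int_0^mM}\;\ge\;\frac{\int_c^m\lambda}{\int_0^m\lambda}=\frac{2\lambda(m)\eps+\eta\eps^2+\phi}{2\lambda(m)+\eta+1}\;\ge\;\frac{\frac47\eta^2\eps+\eta\eps^2+\phi}{\frac47\eta^2+\eta+1}\cdot
\end{equation}
The last step holds because both fractions are weighted means of $\eps\ge\eps^2\ge\phi$, and $2\lambda(m)\ge\eta^2$. Multiplying \eqref{One} and \eqref{Two} gives $m\int_c^mM\ge z$, and we conclude by \eqref{IBP}.
\end{proof}

The next estimate does not involve $s$.

\begin{Lemm}\label{Up}
One has $\sqrt3\,\sigma_{X_{c,m}}\le1+n+z$.
\end{Lemm}

\begin{proof}
We may assume $\eps>0$, and we set $\xi=\phi/\eps^2\in(0,1)$. By \eqref{Var}, we must show that
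\begin{equation}\label{Goal}
D:=\frac{2z+(n+z)^2}{m^3\eps^2}-1-\frac32\,\xi\;\ge\;0.
\end{equation}
First, we have
$$(3-2\eps)\phi-\eps^3=\sum_{j\ge4}\frac{2(j-6)\,\eps^j}{j(j-1)(j-2)}\le\eps^6\sum_{j\ge4}\frac{2(j-6)}{j(j-1)(j-2)}=0,$$
the last sum being the limit of the left-hand side as $\eps\to1$. Equivalently,
\begin{equation}\label{Pade}
\eps\ge\frac{3\xi}{1+2\xi}\cdot
\end{equation}
Define
$$a=\frac m4+\delta\eta,\qquad Y_0=1+\frac\eta2+\frac47\delta\eta^2,\qquad Y_x=Y_0+(a+\delta)x,$$
and $Y=(n+z)/(m^2\eps)=Y_0+\eps(a+\delta\xi)$. Observe that $\delta\le a\le1/4$. By \eqref{Pade},
$$Y-Y_\xi=a(\eps-\xi)-\delta\xi(1-\eps)\ge(2a-\delta)\,\frac{\xi(1-\xi)}{1+2\xi}\cdot$$
Since $3Y_0\ge Y_1$, we also have $3Y_\xi\ge(1+2\xi)Y_1$. Hence
$$Y^2\ge Y_\xi^2+2Y_\xi(Y-Y_\xi)\ge Y_\xi^2+\frac23\,Y_1(2a-\delta)\,\xi(1-\xi).$$
Now $Y_1(2a-\delta)\ge(1.44+0.44\eta)(0.3-0.11\eta)\ge0.35$, as the middle term is concave in $\eta$ and exceeds $0.35$ at $0$ and $1$. Moreover $(a+\delta)^2\le0.45^2<\frac23\times0.35$. It follows that
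$$Y^2\ge Y_\xi^2+(a+\delta)^2\xi(1-\xi)=(1-\xi)Y_0^2+\xi Y_1^2.$$
Using this and $1/\eps\ge1$, we get
$$D=\frac{2\delta}m\left(\frac{4\eta^2}{7\eps}+\eta+\xi\right)+mY^2-1-\frac32\,\xi\;\ge\;(1-\xi)D_0+\xi D_1,$$
where
$$D_0=\frac{2\delta}m\left(\eta+\frac47\eta^2\right)+mY_0^2-1,\qquad D_1=\frac{2\delta}m\left(1+\eta+\frac47\eta^2\right)+mY_1^2-\frac52\cdot$$

It remains to check that $D_0$ and $D_1$ are non-negative. Since $1-m(1+\eta/2)^2=\eta^2(3+\eta)/4\le\eta^2$ and $m\eta\le1/4<2\delta$, we have $mD_0\ge\eta(2\delta-m\eta)\ge0$. Next, write
$$mY_1=\ell-\eta-\eta^2h\qquad\text{with}\qquad\ell=\frac54+\delta=\sqrt6-1,\qquad h=\frac14+\frac{\delta(3+4\eta)}7\cdot$$
The identities $2\delta+\ell^2=2\ell-2\delta=5/2$ cancel the terms of order $0$ and $1$ in $\eta$, and leave
$$mD_1=\eta^2\left(1+\frac87\delta-2(\ell-\eta)h+\eta^2h^2\right).$$
This is non-negative because $2(\ell-\eta)h\le2(1.45-\eta)(0.34+0.12\eta)\le2\times1.45\times0.34<1$. This proves \eqref{Goal}.
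\end{proof}

We now return to log-concave laws. The reduction to \eqref{Simple} below is that of \cite{MNT,BN}, and we include a short proof.

\begin{Propo}\label{Crit}
For $s\in\{s_1,s_2\}$ and $X\in\cS$, one has $\Ds_s(X)\ge\Ds_s(\U)=\Ds_s(\La)$.
\end{Propo}

\begin{proof}
Conditioning on $\{|X|\le K\}$ preserves $\cS$. As $K\to\infty$, the conditional tail of $|X|$ increases to the unconditional one. Since $G_s$ is increasing, both $\sigma_X$ and $\Delta_s(X)=\int_0^\infty G_s(\pb[|X|>x])\,dx$ pass to the limit. We may therefore assume $|X|\le K$.

The symmetric log-concave laws on $[-K,K]$ with a given positive variance form a weakly compact set, because a non-degenerate weak limit of such laws has a log-concave density \cite{Bor}. The functional $\Delta_s$ is continuous on this set, so we may assume that $X$ minimizes it there. Write its density as $f=e^{-V}$ on the interior $(-b,b)$ of its support, with $V$ even and convex.

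Suppose that the support of the measure $V''$ has two points in $[0,b)$. Choose disjoint symmetric compact sets $K_1,K_2\subset(-b,b)$ of positive $V''$-measure, and put
$$W_i(x)=\frac12\int_{K_i}|x-y|\,V''(dy).$$
The functions $1,W_1,W_2$ are even, Lipschitz and linearly independent on $(-b,b)$. Some non-zero linear combination $W$ of them satisfies $\int Wf=\int x^2Wf=0$, and $|W''|$ is bounded by a multiple of $V''$. For small $|\theta|$ we then have, as measures,
$$\big(V-\log(1+\theta W)\big)''\ge V''-\frac{\theta W''}{1+\theta W}\ge0.$$
Thus $f$ is the midpoint of two distinct densities $f(1\pm\theta W)$ of our compact set. As $g_s$ is strictly concave, $\Delta_s$ is strictly concave in the density, and this contradicts minimality. Consequently
\begin{equation}\label{Simple}
f(x)=f(0)\,e^{-\gamma(|x|-x_0)_+},\qquad|x|<b,
\end{equation}
for some $\gamma\ge0$ and $x_0\in[0,b)$.

If $\gamma=0$, then $X$ is uniform and we are done. Otherwise set $m=\pb[|X|>x_0]$. The function $1/q=2f(Q)$ is affine with slope $\gamma$ on $(0,m]$, has a positive limit at $0$, and is constant on $[m,1]$. After rescaling $X$, we thus have
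$$q(t)=\frac{m+\alpha}{(t\wedge m)+\alpha}$$
for some $\alpha>0$. On $[0,m]$ the function $\chi(t)=tq(t)$ is increasing and concave with $\chi(0)=0$, so that
$$\chi(t)=\chi'(m-)\,t-\int_0^m(t\wedge c)\,\chi''(c)\,dc=\int_{(0,m]}t\,q_{c,m}(t)\,\nu(dc)$$
for a positive measure $\nu$. Taking $t=m$ shows that $\nu$ is a probability measure. Hence $q=\int q_{c,m}\,\nu(dc)$ on the whole of $(0,1]$. By \eqref{Sym}, Minkowski's inequality and Lemmas \ref{Low} and \ref{Up},
$$\sqrt3\,\sigma_X\le\int\sqrt3\,\sigma_{X_{c,m}}\,\nu(dc)\le(s+2)\int\Delta_s(X_{c,m})\,\nu(dc)=(s+2)\Delta_s(X).\qedhere$$
\end{proof}

\section{Description of the ranges}

We begin without symmetry, where the lower bound is much easier. For $y>0$, let $\LL_y$ denote $\LL$ conditioned on $\{\LL\le y\}$. The argument for the upper bound when $s>1$ is in the spirit of the projection method of \cite{Ry}.

\begin{theo}\label{Gen}
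One has
$$\cR_s=\begin{cases}
\left[\dfrac{\psi(s+2)-\psi(2)}{s},\ \dfrac1{s+1}\right]&\text{if }-1<s\le0,\\[3mm]
\left[\dfrac{\psi(s+2)-\psi(2)}{s},\ \dfrac1{\sqrt{2s+1}}\right]&\text{if }0\le s\le1,\\[3mm]
\left[\dfrac1{s+1},\ \displaystyle\max_{0<y<\infty}\Ds_s(\LL_y)\right]&\text{if }s>1,
\end{cases}$$
and all endpoints are attained in $\cC$.
\end{theo}

\begin{proof}
Let $X\in\cC$. We first recall why $\Ds_1(X)\ge1/2$. If $\tilde X$ is an independent copy of $X$, the tail function $S$ of $|X-\tilde X|$ is log-concave with $S(0)=1$, so that $S(x+y)\le S(x)S(y)$. Integrating over $x,y>0$ gives $\sigma_X^2\le4\Delta_1(X)^2$. Equality holds for both $\LL$ and $-\LL$. Proposition \ref{Comp} (a), applied to the indices $s$ and $1$, then shows that $\LL$ is a minimizer for $s\le1$ and $-\LL$ is a minimizer for $s\ge1$.

For $s\in[0,1]$, the upper bound $1/\sqrt{2s+1}$ of \cite{DS} is attained by $w=u^{s-1}$, whose reciprocal is concave. For $s=0$ this is $-\LL$. By Proposition \ref{Comp} (a) with $r=0$, the variable $-\LL$ remains a maximizer for $s<0$.

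Suppose now $s>1$. The variable $\LL_y$ corresponds to $w_\alpha=1/(1+\alpha-u)$ with $\alpha=1/(e^y-1)$. The function $R(\alpha)=\Ds_s(\LL_y)$ extends continuously to $[0,\infty]$. We have $\sigma^2_{\LL_y}=1-\alpha(1+\alpha)y^2$, whereas $g_s(u)\le1-u$ gives $0\le\Delta_s(\LL)-\Delta_s(\LL_y)\le\alpha y$. Hence $R(\alpha)>R(0)$ for small $\alpha>0$. As $\alpha\to\infty$, $w_\alpha$ is proportional to $1+u/\alpha+O(\alpha^{-2})$, and \eqref{Quant} gives
$$\log\frac{R(\alpha)}{R(\infty)}=\frac1\alpha\left(\frac{2(s+2)}{3(s+3)}-\frac12\right)+O(\alpha^{-2}),$$
which is positive for large $\alpha$. So $R$ attains its maximum at some $\alpha\in(0,\infty)$. Denote by $w_*,\sigma_*,\Delta_*$ the corresponding quantities and set
$$k(u)=\frac{\sigma_*^2}{\Delta_*}\,g_s(u)-\int_0^1(u\wedge v-uv)\,w_*(v)\,dv.$$
Then $\int kw_*=0$ by \eqref{Quant}, and $\int kw_*^2=0$ because $R'(\alpha)=0$.

Moreover $k(0)=k(1)=0$, and $k''$ has the sign of the strictly convex function $u^{1-s}-C(1+\alpha-u)$ for some $C>0$. Thus $k\not\equiv0$, and $k$ cannot take the signs $(+,-,+)$, since $k''$ would then take the signs $(-,+,-)$. The two orthogonality relations force at least two sign changes. Hence there are $0<u_1<u_2<1$ such that $k\ge0$ on $[u_1,u_2]$ and $k\le0$ elsewhere.

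For $X\in\cC$ write $I=1/w$. In the variable $x=w_*(u)$, the ratio $w_*/w=xI(1+\alpha-1/x)$ is positive and concave, so $w/w_*$ is convex. Let $A+Bw_*$ interpolate $w/w_*$ at $u_1$ and $u_2$. Then
$$\int_0^1kw=\int_0^1kw_*\left(\frac w{w_*}-A-Bw_*\right)\le0.$$
This means $\sigma_*^2\Delta_s(X)/\Delta_*\le\langle w,w_*\rangle\le\sigma_X\sigma_*$, that is $\Ds_s(X)\le\Delta_*/\sigma_*$.
\end{proof}

We can now state our main result. The indices $s_0\in(-1,0)$, $s_1\in(0,1)$ and $s_2\in(4,5)$ were defined in Paragraph \ref{UL}.

\begin{theo}\label{Main}
{\em (a)} For every $s>-1$, the set $\cR_s^{\rm sym}$ is an interval with
$$\min\cR_s^{\rm sym}=\begin{cases}
\dfrac{\sqrt3}{s+2}&\text{if }s\le s_1\text{ or }s\ge s_2,\\[3mm]
\displaystyle\frac1{s\sqrt2}\int_0^{1/2}\frac{1-u^{s+1}-(1-u)^{s+1}}{u}\,du&\text{if }s_1\le s\le s_2.
\end{cases}$$
The minimum is attained by $\U$ in the first case and by $\La$ in the second. For $s\notin\{s_1,s_2\}$, the minimizing law in $\cS$ is unique up to scaling.

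{\em (b)} One has
$$\max\cR_s^{\rm sym}=\begin{cases}
\Ds_s(\La)&\text{if }-1<s\le s_0,\\
\kappa_s&\text{if }0\le s\le1,\\
\sqrt3/(s+2)&\text{if }1\le s\le2.
\end{cases}$$
\end{theo}

\begin{proof}
Let $X\in\cS$. For $s\in\{s_1,s_2\}$, part (a) is Proposition \ref{Crit}. If $s<s_1$ take $r=s_1$, and if $s>s_2$ take $r=s_2$. The pair $(s,r)$ is admissible, and Propositions \ref{Comp} (b) and \ref{Crit} give
$$\frac{\Ds_s(X)}{\Ds_s(\U)}\ge\frac{\Ds_r(X)}{\Ds_r(\U)}\ge1.$$
If $s\in(s_1,1]$ take $r=s_1$, and if $s\in[2,s_2)$ take $r=s_2$. Now $(r,s)$ is admissible, and
$$\frac{\Ds_s(X)}{\Ds_s(\La)}\ge\frac{\Ds_r(X)}{\Ds_r(\La)}\ge1.$$
The case $s=1$ being settled, the last display also holds for $s\in(1,2)$ with $r=1$. Uniqueness follows from the equality cases in Proposition \ref{Comp} (b).

We turn to (b). For $s\in[0,1]$, the maximizer of \cite{DS} has $w=u^{s-1}+(1-u)^{s-1}$. This is a sum of two functions with concave reciprocals, so the maximizer belongs to $\cS$. For $s=1$ it is uniform. Proposition \ref{Comp} (b) for the pair $(1,s)$ then shows that $\U$ is a maximizer for $s\in(1,2)$, and by continuity for $s=2$.

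Finally, let $s\le s_0$ and set
$$k(t)=G_s(t)-\frac12\,\Delta_s(\La)\,t(1-\log t).$$
Then $k(0)=k'(1)=0$ and $\int_0^1k\,dt/t=0$, while $k(1)\le0$ by the definition of $s_0$. Since $s<0$, the function
$$2tk''(t)=\Delta_s(\La)-(s+1)\left(u^s+u(1-u)^{s-1}\right),\qquad u=t/2,$$
is concave. If $k$ took the signs $(-,+)$, then $k'$ would take the signs $(-,+,-)$ and $k''$ the signs $(+,-,+)$, which is impossible. So there is $t_*\in(0,1)$ with $k\ge0$ on $(0,t_*)$ and $k\le0$ on $(t_*,1)$. As $tq(t)$ is non-decreasing,
$$\int_0^1kq=\int_0^1\frac{k(t)}t\,\big(tq(t)-t_*q(t_*)\big)\,dt\le0.$$
An integration by parts and the Cauchy-Schwarz inequality now give
$$\Delta_s(X)\le\frac12\,\Delta_s(\La)\int_0^1(-\log t)\,Q(t)\,dt\le\frac{\Delta_s(\La)}{\sqrt2}\,\sigma_X.\qedhere$$
\end{proof}

The case $s=0$ complements the characterization of the Logistic distribution as a maximizer in \cite{DS}.

\begin{Coro}
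For every $X\in\cS$ one has the sharp inequalities
$$\frac{\sqrt3}2\,\sigma_X\le\Delta_0(X)\le\frac\pi{2\sqrt3}\,\sigma_X,$$
with equality on the left only for uniform laws. On $\cC$, the optimal constants are $\pi^2/6-1$ and $1$.
\end{Coro}

By \eqref{Max}, the positive integer values of $s$ give a reverse form of Moriguti's inequality \cite{Mo}.

\begin{Coro}
Among symmetric log-concave laws with a given variance, the expected maximum of $N$ independent observations is uniquely minimized by the Laplace law if $2\le N\le5$, and by the uniform law if $N\ge6$.
\end{Coro}

\begin{Rem}
(a) For $s=1$, Theorem \ref{Main} gives the sharp bound $\esp|X-\tilde X|\ge3\sigma_X/(2\sqrt2)$ on $\cS$. The optimal constant on $\cC$ is $1$.

(b) We have not determined the upper endpoint of $\cR_s^{\rm sym}$ for $s\in(s_0,0)\cup(2,\infty)$. The bound $\kappa_s$ is valid for $s>-1/2$, but the law attaining it is not always log-concave.
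\end{Rem}

We conclude with two complements on \eqref{Kappa}. The first one is elementary. It contains the two upper bounds of \cite{DS} recalled in the introduction, and shows that $\Ds_s(X)\le\kappa_s$ holds without symmetry as soon as $\Delta_s(X)\le\Delta_s(-X)$. The second one answers the question raised in the remark following Theorem 4 of \cite{DS}.

\begin{Propo}
{\em (a)} Let $s>-1/2$ with $s\ne1$. Then $d_s^2:=(2s+1)^{-1}-\kappa_s^2>0$, and for every $X\in\cL_2$
$$\frac{(\Delta_s(X)+\Delta_s(-X))^2}{4\kappa_s^2}+\frac{(\Delta_s(X)-\Delta_s(-X))^2}{4d_s^2}\le\sigma_X^2.$$

{\em (b)} The function $s\mapsto\kappa_s^2$ is not completely monotone on $(-1/2,\infty)$.
\end{Propo}

\begin{proof}
Set $h_\pm(u)=-(g_s'(u)\mp g_s'(1-u))/2$. An integration by parts gives
$$\Delta_s(X)\pm\Delta_s(-X)=2\int_0^1F^{-1}h_\pm.$$
The functions $1,h_+,h_-$ are orthogonal in $L^2(0,1)$, with squared norms $1,\kappa_s^2,d_s^2$, and $h_-\not\equiv0$ for $s\neq1$. Part (a) is then Bessel's inequality.

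For (b), the substitution $u(1-u)=e^{-y}$ gives, for $s>0$,
$$2\kappa_s^2=\left(1+\frac1s\right)^2\left(\frac1{2s+1}-\int_0^1u^s(1-u)^s\,du\right)=\left(1+\frac2s+\frac1{s^2}\right)\int_0^\infty e^{-sy}\mu(y)\,dy,$$
where
$$\mu(y)=\frac{e^{-y/2}}2-\frac{2e^{-y}}{\sqrt{1-4e^{-y}}}\,{\bf 1}_{\{y>\log4\}}.$$
Hence $2\kappa_s^2$ is the Laplace transform of $\mu(y)+\int_0^y(2+y-x)\mu(x)\,dx$. The integral term is locally bounded, whereas $\mu(y)\to-\infty$ as $y\downarrow\log4$. This function is therefore negative on an interval. We conclude by Bernstein's theorem and the uniqueness of Laplace transforms.
\end{proof}

\end{document}
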